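# A Square-Root Threshold for Linear Speedup in Distributed Machine Learning with Backup Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

In consensus-based training, a worker can avoid stragglers by averaging only with the $p$ fastest of its $\Delta$ neighbors and treating the others as backup workers. This choice is not mutual, so the consensus matrices are not doubly stochastic and the usual argument for linear speedup does not apply. We determine exactly how small $p$ can be for smooth convex objectives. With a well-chosen network of $N$ workers, linear speedup can be guaranteed for all straggler patterns if and only if $p>1+\sqrt{\Delta-1}$. Below this threshold, the best possible speedup is $N^{2\gamma+o(1)}$, where $\gamma=\log(p-1)/\log(\Delta-1)$. The lower bound on the error holds on every connected network of minimum degree at least $\Delta$. It uses one fixed ordering of the worker speeds, and it allows each worker to choose dynamically how many neighbors, between $1$ and $p$, it waits for. A static choice achieves linear speedup on every Ramanujan network above the threshold, and the optimal exponent on random regular networks below it.

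## 1 Introduction

The main statistical reason to train a model on $N$ workers is that averaging their stochastic gradients divides the variance by $N$. The error after $K$ iterations then has leading term $\mathcal O(1/\sqrt{NK})$, a property known as *linear speedup*. Consensus-based methods obtain it with communication between neighbors only [2, 3]. In their basic form, however, every worker waits for all of its neighbors, including the slowest.

**Backup Workers.** Xiong, Yan, Singh and Li [1] proposed the algorithm `cb-DyBW`, in which worker $j$ waits at iteration $k$ only for its $p_j(k)$ fastest neighbors and combines their updates with Metropolis weights. They state a linear speedup whose leading term does not depend on the numbers $p_j(k)$, assuming that the consensus matrices are doubly stochastic.

That assumption holds for their threshold rule, which uses a network-wide stopping signal and removes late workers from the iteration. It fails at every iteration in which each worker waits for some, but not all, of its neighbors. In such an iteration the slowest worker listens to others, while nobody listens to it. The imbalance can accumulate along the network until a few workers dominate the result. This leads to two questions. How many backup workers are compatible with linear speedup? Can a better network, or a better dynamic choice of $p_j(k)$, increase this number?

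**Main Contribution.** We answer both questions for worst-case stragglers. Fix integers $2\le p<\Delta$ and put
$$\gamma=\frac{\log(p-1)}{\log(\Delta-1)} .$$

First, we prove a lower bound on the error for every connected network of minimum degree at least $\Delta$. One fixed ordering of the speeds limits the speedup of every dynamic choice $1\le p_j(k)\le p$. The limit is $\mathcal O(\log^2N)$ if $p=2$, $\mathcal O(N^{2\gamma})$ if $0<\gamma<1/2$, and $\mathcal O(N/\log N)$ if $\gamma=1/2$. All workers hold the same data in this example, and the connectivity assumption of [1] can be satisfied.

Second, we show that the threshold and the exponent are sharp. If $\gamma>1/2$, the static choice $p_j(k)=p$ has linear speedup on every Ramanujan network, for every straggler pattern. If $\gamma\le1/2$, it has speedup $N^{2\gamma-o(1)}$ on random regular networks. These guarantees hold at each worker and require no connectivity of the links actually used.

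Third, we obtain an exact selection rule. Well-chosen $\Delta$-regular networks tolerate $\Delta-2-\lfloor\sqrt{\Delta-1}\rfloor$ backup workers per node, and no family of $\Delta$-regular networks tolerates more.

**Related Work.** Backup workers were used with a parameter server in [4] and in decentralized training in [1, 5]. Waiting for the first neighbors to respond remains in use [6]. Standard analyses of consensus-based SGD assume doubly stochastic matrices [2, 3]. Frasca and Hendrickx [7] show that preserving the average in expectation can suffice for accurate consensus, but persistent differences in speed violate that condition too. Vogels et al. [8] measure speedup by an effective number of neighbors. Our Lyapunov function is a time-varying, non-symmetric analogue of their geometrically weighted neighborhood norm.

For row-stochastic matrices, Liang et al. [9, 10] design methods that correct the imbalance. The closest negative result is due to Wang et al. [11]. They characterize the effective node count of stochastic Push-Pull on a given periodic network, and construct a network without linear speedup in which all nodes give weight at least $1/2$ to a common hub. Our lower bound concerns the update of [1], holds on every network, and is matched by an upper bound that is uniform over straggler patterns.

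Our proofs build on controlled random walks. Azar et al. [12] raise the stationary probability of a vertex using geometrically decaying edge weights; see also [13]. We adapt this idea to obtain a sharp exponent, and we realize the control by a single ordering of the workers. Doron et al. [14, 15] show that adversarial walks on lossless expanders accumulate entropy, and the use of an $\ell_q$ norm with $q<2$ comes from their work. The familiar one-step spectral argument needs $p>2\sqrt{\Delta-1}$ on Ramanujan graphs. We reach the exact threshold by analyzing many steps at once on the universal cover. The number $1+\sqrt{\Delta-1}$ also occurs in Kahale's bound on the average degree of small subgraphs of Ramanujan graphs [16]. To our knowledge, neither the threshold nor the exponent for the speedup was previously known.

**Notation.** We write $\|\cdot\|_q$ for the $\ell_q$ norm and $\|\cdot\|$ for $\|\cdot\|_2$. Measures on workers are row vectors, and functions on workers are column vectors. Inequalities between vectors or matrices are entrywise. The positive constants $c,C$ may change from line to line and, unless stated otherwise, depend only on $p$ and $\Delta$.

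## 2 Background and Problem Formulation

This section describes the optimization problem and the class of algorithms that we study.

### 2.1 Consensus-based Optimization

The workers are the vertices of a simple connected graph $\mathcal G$ on $\{1,\dots,N\}$, and worker $j$ has $n_j\ge\Delta$ neighbors. They minimize a common function $F:\mathbb R^d\to\mathbb R$, which is the i.i.d. data setting of [1]. All workers start from the same point $w(0)$. At iteration $k$, they compute
$$\tilde w_j(k)=w_j(k-1)-\eta_k\big(\nabla F(w_j(k-1))+\xi_j(k)\big),\qquad w_j(k)=\sum_iP_{j,i}(k)\,\tilde w_i(k).\tag{1}$$
Here $\xi_j(k)$ is the gradient noise, and $P(k)$ is a row-stochastic matrix supported on the diagonal and the edges of $\mathcal G$. Row $j$ contains the weights used by worker $j$. We put $\Phi_{k:s}=P(k)\cdots P(s)$ and $\Phi_{k:k+1}=I$.

An *output* is any convex combination
$$\hat w=\sum_{k=0}^K\sum_j\alpha_k(j)\,w_j(k),\qquad \alpha_k\ge0,\quad\sum_k\|\alpha_k\|_1=1.\tag{2}$$
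This includes last iterates, time averages, the network average, and the result of a final consensus phase as in [1].

### 2.2 Backup Workers Setting

At iteration $k$, the computation times put the workers in some order, with ties broken consistently. Let $\mathcal S_j(k)$ be the set of the $p_j(k)$ fastest neighbors of $j$. The Metropolis rule of [1] is
$$P_{j,i}(k)=\frac1{1+\max\{p_i(k),p_j(k)\}}\ \ \text{for } i\in\mathcal S_j(k),\qquad P_{j,j}(k)=1-\sum_{i\in\mathcal S_j(k)}P_{j,i}(k).\tag{3}$$
If $1\le p_j(k)<n_j$ for all $j$, the slowest worker $l$ belongs to no set $\mathcal S_j(k)$. Column $l$ then sums to $P_{l,l}(k)<1$, so $P(k)$ is not doubly stochastic.

For the positive results, each worker also maintains a running average, which it mixes with the same weights. This doubles the message size and gives an output of the form (2).

> **Algorithm 1:** Backup workers with a running average
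>
> 1. Set $w_j(0)=w(0)$ and $\bar w_j(0)=0$ for all $j$.
> 2. For $k=1,\dots,K$, each worker $j$ performs (1) and sets $\bar w_j(k)=\sum_iP_{j,i}(k)\big(\bar w_i(k-1)+w_i(k-1)/K\big)$.
> 3. Worker $j$ outputs $\hat w_j=\bar w_j(K)$.

## 3 Convergence Analysis

We now state the lower and upper bounds. Complete proofs are in Appendix A.

### 3.1 Assumptions

Fix $L,\sigma,R>0$. The *schedule* consists of the matrices $P(k)$, the learning rates and the output weights.

**Assumption 1 (Smooth Convex Objective).** $F$ is convex, $\nabla F$ is $L$-Lipschitz, and $F$ has a minimizer $w^*$ with $\|w(0)-w^*\|\le R$.

**Assumption 2 (Bounded Variance).** The schedule is independent of the gradient samples. Given the schedule and the past, the vectors $\xi_1(k),\dots,\xi_N(k)$ are independent and centered, with second moments at most $\sigma^2$.

**Assumption 3 (At Most $p$ Neighbors).** There is a possibly empty set $\mathcal X$ of exceptional iterations, any two at least $B$ apart. For $k\notin\mathcal X$ and every $j$, we have $1\le p_j(k)\le p$, and row $j$ of $P(k)$ is at least $1/(1+p)$ on $\mathcal S_j(k)\cup\{j\}$ and zero elsewhere.

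**Assumption 4 (At Least $p$ Neighbors).** For all $k$ and $i\ne j$, we have $P_{j,j}(k)\le1/2$ and $P_{j,i}(k)\le(1-P_{j,j}(k))/p$.

The lower bound uses Assumption 3, which rule (3) satisfies for every dynamic choice $1\le p_j(k)\le p$. The upper bound uses Assumption 4, which is satisfied by equal weights on $\mathcal S_j(k)\cup\{j\}$ whenever $p_j(k)\ge p$. Rule (3) with $p_j(k)\equiv p$ satisfies both, whatever the computation times are.

### 3.2 Main Convergence Results

#### 3.2.1 A Lower Bound on Every Network

Let $Z_N=\log N$ if $p=2$, and $Z_N=N^\gamma$ if $p\ge3$. Define
$$M_N=\begin{cases}Z_N^2,&(p-1)^2<\Delta-1,\\ N/\log N,&(p-1)^2=\Delta-1,\\ N,&(p-1)^2>\Delta-1.\end{cases}$$

**Theorem 1.** *Let $2\le p<\Delta$. There are $c,C>0$ with the following property. Every connected network of minimum degree at least $\Delta$ and diameter $D$ has an ordering of its workers such that, for each*
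$$K\ge C\,\frac{\sigma^2D^2Z_N^2}{L^2R^2M_N},$$
*there is a one-dimensional quadratic problem satisfying Assumptions 1 and 2 on which*
$$\mathbb E F(\hat w)-F(w^*)\ \ge\ \frac{c\,\sigma R}{\sqrt{M_NK}}\tag{4}$$
*whenever the workers finish in that order at every iteration. The bound holds for all matrices satisfying Assumption 3 with $B\ge CZ_N$, all learning rates $2/L\ge\eta_1\ge\dots\ge\eta_K\ge0$, and all outputs (2).*

*Proof Sketch.* We construct a random walk on $\mathcal G$ whose transition probabilities are at most $1/p$ and whose stationary law satisfies $\|\pi\|^2\ge c/M_N$. Its Poisson equation yields a potential $H$, and we order the workers by $H$. A drift inequality then forces the weights of the gradients in the output to correlate with $\pi$, for every dynamic choice of $p_j(k)$. This bounds the variance from below. See Appendix A.1. $\square$

**Remark 1.** Only the order of the computation times matters, so they may all lie in $[1,1+\varepsilon]$. The exceptional iterations allow full participation at $k=1,B+1,2B+1,\dots$, which gives the bounded connectivity time assumed in [1]. That paper takes $B$ to be the length of a path through all workers. This value is covered for large $N$, since $Z_N=o(N)$.

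**Remark 2.** Theorem 1 concerns update (1) with a common learning rate. It does not cover methods that reweight or relay gradients. Nor does it cover the mutual threshold rule of [1], which allows $p_j(k)=0$ and places no cap on $p_j(k)$.

#### 3.2.2 Matching Upper Bounds on Expanders

We call $\mathcal G$ *$(\delta,n)$-sparse* if every set $U$ of at most $\delta N$ vertices spans at most $(1+1/n)|U|$ edges.

**Theorem 2.** *Let $3\le p<\Delta$, and let $\mathcal G$ be connected and $\Delta$-regular. Suppose that one of the following holds.*

*(i) $\theta=1/2$, $(p-1)^2>\Delta-1$, and all adjacency eigenvalues other than $\pm\Delta$ have absolute value at most $\lambda$, where $\lambda<p-1+\frac{\Delta-1}{p-1}$.*

*(ii) $0<\theta<\gamma$, $\theta\le1/2$, and $\mathcal G$ is $(\delta,n)$-sparse, where $\delta>0$ and $n=n(p,\Delta,\theta)$ is fixed in the proof.*

*Under Assumptions 1, 2 and 4, with a constant learning rate $0<\eta\le1/(2L)$ and $K\ge N$, Algorithm 1 satisfies*
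$$\mathbb EF(\hat w_j)-F(w^*)\le\frac{R^2}{2\eta K}+\frac{C\eta\sigma^2}{N^{2\theta}}+C\eta^2L\sigma^2\qquad\text{for every } j.\tag{5}$$
*The constant $C$ depends only on $p,\Delta,\lambda$ in case (i), and only on $p,\Delta,\theta,\delta$ in case (ii).*

*Proof Sketch.* A row of $\Phi_{k:s}$ is the law of a walk steered by the stragglers. On the universal cover, a moving step approaches a given target with probability at most $1/p$. We combine this with the spectrum in case (i), and with orientations of small subgraphs in case (ii). In both cases, the squared norm of a row falls geometrically to $\mathcal O(N^{-2\theta})$. A Lyapunov function that looks ahead by a geometric number of consensus steps turns this into (5). See Appendix A.2. $\square$

**Corollary 1.** *With $\eta=\min\big\{\frac1{2L},\frac{RN^\theta}{\sigma\sqrt K},(\frac{R^2}{L\sigma^2K})^{1/3}\big\}$, the error in Theorem 2 is*
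$$\mathcal O\Big(\frac{\sigma R}{\sqrt{N^{2\theta}K}}+\frac{(L\sigma^2R^4)^{1/3}}{K^{2/3}}+\frac{LR^2}K\Big).$$

**Remark 3.** For Ramanujan graphs one can take $\lambda=2\sqrt{\Delta-1}$, so they satisfy (i) whenever $(p-1)^2>\Delta-1$. Infinite families exist in every degree [17]. For every $n$, random regular graphs are $(\delta,n)$-sparse with high probability, with $\delta$ independent of $N$ (Lemma 8). A common objective is needed in Theorem 2, because a worker that is always slowest may never be heard.

## 4 Backup Worker Selection

The two theorems determine the best achievable speedup. Say that a network *supports speedup $M$* if, for all large $K$, some scheme has error at most $\sigma R/\sqrt{MK}$ for all computation times and all problems satisfying Assumptions 1 and 2. A scheme consists of rule (3), any dynamic choice $1\le p_j(k)\le p$, and learning rates and an output as in Theorem 1. Let $M^*(N)$ be the supremum of the speedups supported by connected $N$-worker networks of minimum degree at least $\Delta$.

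**Corollary 2.** *Fix $2\le p<\Delta$, and let $N\to\infty$ through even values.*

1. *If $p>1+\sqrt{\Delta-1}$, then $M^*(N)=\Theta(N)$.*
2. *If $p=1+\sqrt{\Delta-1}$, then $N^{1-o(1)}\le M^*(N)\le CN/\log N$.*
3. *If $p<1+\sqrt{\Delta-1}$, then $M^*(N)=N^{2\gamma+o(1)}$.*

*In each case, the lower bound on $M^*(N)$ is attained by $p_j(k)\equiv p$ on $\Delta$-regular networks.*

Thus a dynamic choice below the cap $p$ improves neither the threshold nor the exponent. The smallest cap with linear speedup is $\lfloor\sqrt{\Delta-1}\rfloor+2$. Table 1 evaluates these formulas.

| Degree $\Delta$ | Smallest $p$ with linear speedup | Backup workers at that $p$ | Best speedup with $p=3$ |
|---|---|---|---|
| 4 | 3 | 1 | $\Theta(N)$ |
| 5 | 4 | 1 | $N^{1-o(1)}$, and $\mathcal O(N/\log N)$ |
| 10 | 5 | 5 | $\approx N^{0.63}$ |
| 26 | 7 | 19 | $\approx N^{0.43}$ |
| 101 | 12 | 89 | $\approx N^{0.30}$ |

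*Table 1: Consequences of Corollary 2.*

## 5 Conclusions

We determined how far the linear speedup of [1] extends when every worker selects its own fastest neighbors. Against worst-case stragglers, it can be guaranteed exactly when $p>1+\sqrt{\Delta-1}$. At and below this threshold, we found the optimal speedup up to a factor $N^{o(1)}$. Removing that factor, and treating worker-dependent learning rates, remain open.

## A Proofs of Main Results

We prove Theorem 1, then Theorem 2, and then the corollaries. The standard facts that we quote are stated in Section A.4. Throughout, we condition on the schedule, as Assumption 2 permits.

### A.1 Proof of Theorem 1

**Lemma 1.** *There is $C_1\ge1$, depending only on $p$ and $\Delta$, such that the following holds with $\Lambda=C_1Z_N$. For every edge $e=\{o,o'\}$ there is an irreducible random walk $Q_e$ along the edges of $\mathcal G$ such that:*

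*(a) all transition probabilities are at most $1/p$;*

*(b) the expected hitting times from $o$ to $o'$ and from $o'$ to $o$ are at most $\Lambda$;*

*(c) its stationary law $\pi_e$ satisfies $\|\pi_e\|^2\ge1/(C_1M_N)$.*

*Proof.* Put $r_x=(p-1)/(n_x-1)$ and $r=(p-1)/(\Delta-1)$, so that $0<r_x\le r<1$. Let $W(x)$ be the maximum of $\prod_{i<\ell}r_{x_i}$ over walks $x_0,\dots,x_\ell=x$ with $x_0\in\{o,o'\}$. Then $W(o)=W(o')=1$, and $W(y)\ge r_xW(x)$ whenever $x$ and $y$ are adjacent.

Each $y\notin\{o,o'\}$ has a neighbor $x$ with $W(y)=r_xW(x)$. Choose one as its parent. This gives a spanning forest with roots $o,o'$, in which $x$ has at most $n_x-1$ children.

Give $e$ conductance $1$, and give every other edge the conductance
$$\kappa(xy)=\max\{r_xW(x),\,r_yW(y)\}.$$
All conductances at $x$ lie in $[r_xW(x),W(x)]$. One of them, that of the parent edge or of $e$, equals $W(x)$. Therefore
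$$\kappa(x):=\sum_y\kappa(xy)\ge\big(1+(n_x-1)r_x\big)W(x)=pW(x).$$
The walk $Q_e(x,y)=\kappa(xy)/\kappa(x)$ thus satisfies (a).

Let $Z=\sum_xW(x)$ and $Y=\sum_xW(x)^2$, so that $2\le Y\le Z\le N$. Since $n_xr_x\le p$, we have $\sum_x\kappa(x)\le2+2pZ\le3pZ$. By Lemma 6, the hitting times in (b) are at most $3pZ$. Also $\pi_e(x)=\kappa(x)/\sum_y\kappa(y)\ge W(x)/(3Z)$, so
$$\|\pi_e\|^2\ge Y/(9Z^2).\tag{6}$$

The vertices at depth $\ell$ have total weight at most $2(p-1)^\ell$, and each has weight at most $r^\ell$. With $h=\lceil\log_{\Delta-1}N\rceil$, this gives
$$Z\le2\sum_{\ell<h}(p-1)^\ell+Nr^h\le2\sum_{\ell\le h}(p-1)^\ell\le CZ_N.\tag{7}$$
This proves (b). Together with (6), it proves (c) when $(p-1)^2<\Delta-1$. When $(p-1)^2>\Delta-1$, (c) follows from $\|\pi_e\|^2\ge1/N$.

It remains to treat $(p-1)^2=\Delta-1$, where $r=1/(p-1)\le1/2$. The sum of $W^2$ over the children of a vertex $v$ is at most
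$$(n_v-1)r_v^2W(v)^2=(r_v/r)W(v)^2\le W(v)^2.$$
By induction, the sum of $W^2$ over any antichain of strict descendants of $v$ is at most $(r_v/r)W(v)^2$. Each set $V_m=\{x:r^{m+1}<W(x)\le r^m\}$ is an antichain. Summing over $v$ gives
$$Y\ge\sum_{x\in V_m}W(x)^2\sum_{v\text{ strict ancestor of }x}\frac r{r_v}.$$
Write $r_v=r^{u_v}$ with $u_v\ge1$. Then $r/r_v\ge2^{u_v-1}\ge u_v/2$, and the numbers $u_v$ sum to at least $m$ over the strict ancestors of any $x\in V_m$. Hence $\sum_{x\in V_m}W(x)\le2Yr^{-m-1}/m$ for $m\ge1$. Since $V_0=\{o,o'\}$, every integer $h\ge1$ satisfies
$$Z\le CYr^{-h}/h+Nr^h.$$
Take the least $h\ge1$ with $r^{-h}\ge\sqrt{N\log N/Y}$. By (7), $Y\le C\sqrt N$, so $h\ge c\log N$. We obtain $Z\le C\sqrt{NY/\log N}$, and (6) gives (c). $\square$

Fix an edge $e$, and put $\pi=\pi_e$, $\psi(x)=\pi(x)/\|\pi\|^2$ and $a=1/(1+p)$.

**Lemma 2.** *There is a function $H$ with $0\le H\le\Lambda D$ and $|H(x)-H(y)|\le\Lambda$ on every edge, with the following property. If the workers finish in nondecreasing order of $H$, then under Assumption 3,*
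$$P(k)H\le H-a+\psi\qquad\text{for all }k\notin\mathcal X.\tag{8}$$

*Proof.* For a function $f$, let $\mathcal Mf(x)$ be the average of the $p$ smallest values of $f$ on the neighbors of $x$. Equivalently, it is the least mean of $f$ under a law on these neighbors with all probabilities at most $1/p$. Thus $\mathcal M$ is monotone and continuous, and $\mathcal Mf\le Q_{e'}f$ for every edge $e'$.

Since $\pi(1-\psi)=0$, the Poisson equation $u=Q_eu+1-\psi$ has a solution. Adding a constant makes it nonnegative. The monotone map $Tf=\max\{0,\mathcal Mf+1-\psi\}$ satisfies $Tu\le u$. Its iterates from $0$ therefore increase to a fixed point $H\ge0$, and
$$\mathcal MH+1-\psi\ \le\ H\ \le\ \mathcal MH+1.\tag{9}$$

Let $e'=\{x,y\}$ be an edge, and let $X_t$ be the walk $Q_{e'}$ started at $y$. By the right inequality in (9), $H(X_t)+t$ is a submartingale. Stopping it when it hits $x$ gives $H(y)\le H(x)+\Lambda$. Subtracting $\min H$ preserves (9) and gives $0\le H\le\Lambda D$.

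Now fix $x$ and $k\notin\mathcal X$. Let $d_1\le d_2\le\cdots$ be the values $H(y)-H(x)$ over the neighbors $y$ of $x$, in order of arrival. By (9),
$$d_1+\dots+d_p\le p(\psi(x)-1).$$
With $p'=p_x(k)$, we have $(P(k)H-H)(x)=\sum_{m\le p'}c_md_m$, where $c_m\ge a$ and $\sum_mc_m\le1-a=pa$.

If $d_{p'}\ge0$, then
$$\sum_{m\le p'}(c_m-a)d_m\le a(p-p')d_{p'}\le a\sum_{p'<m\le p}d_m,$$
so the drift is at most $ap(\psi(x)-1)$. If $d_{p'}<0$, every term is negative, so the drift is at most $ad_1\le a(\psi(x)-1)$. Both bounds are at most $\psi(x)-a$. $\square$

*Proof of Theorem 1.* Order the workers by $H$. Let
$$\mu=\frac{\sigma}{R\sqrt{M_NK}},\qquad F(w)=\frac\mu2w^2,\qquad w(0)=R,$$
and let the $\xi_j(k)$ be independent and uniform on $\{-\sigma,\sigma\}$. If the constant $C$ in the theorem is large enough, then
$$\mu\le\frac{aL}{64\Lambda D},\qquad B\ge B_0:=\lceil8\Lambda/a\rceil .$$
In particular, $\mu\le L$, $\eta_1\mu\Lambda D\le a/32$ and $\eta_1\mu B_0\le1/2$.

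*Bias and Variance.* Put $\nu_{K+1}=0$ and $\eta_{K+1}=0$. For $s=K,\dots,1$, define the nonnegative row vectors
$$\tilde\nu_s=\alpha_s+(1-\eta_{s+1}\mu)\nu_{s+1},\qquad\nu_s=\tilde\nu_sP(s).$$
They have the same mass $m_s\le1$. Unrolling (1) gives
$$\hat w=\beta R-\sum_{s=1}^K\eta_s\nu_s\xi(s),\qquad\beta=\sum_{k=0}^K\|\alpha_k\|_1\prod_{t=1}^k(1-\eta_t\mu).$$
Therefore
$$\mathbb EF(\hat w)=\frac\mu2\Big(\beta^2R^2+\sigma^2\sum_s\eta_s^2\|\nu_s\|^2\Big).\tag{10}$$
If $\beta\ge1/2$, this is at least $\mu R^2/8$, which proves (4).

Assume from now on that $\beta<1/2$, and let $\Omega=\sum_s\eta_sm_s$. The identity
$$\sum_{s=1}^k\eta_s\mu\prod_{t=s+1}^k(1-\eta_t\mu)=1-\prod_{t=1}^k(1-\eta_t\mu)$$
shows that $\mu\Omega=1-\beta>1/2$.

*Summing the Drift.* For $s\notin\mathcal X$, the diagonal of $P(s)$ is at least $a$. Hence $\tilde\nu_s\le\nu_s/a$ and $\tilde\nu_s\psi\le\|\nu_s\|/(a\|\pi\|)$. For $s\in\mathcal X$, we have $P(s)H\le H+\Lambda\le H-a+2\Lambda$. Using (8) and $0\le H\le\Lambda D$, we obtain for every $s$
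$$am_s\le\Lambda D\|\alpha_s\|_1+\nu_{s+1}H-\nu_sH+\frac{\|\nu_s\|}{a\|\pi\|}+2\Lambda m_s\mathbf 1_{\{s\in\mathcal X\}}.$$
Multiply by $\eta_s$ and sum over $s$. Since the rates are nonincreasing, summation by parts gives $\sum_s\eta_s(\nu_{s+1}H-\nu_sH)\le\eta_1\Lambda D$. Thus
$$a\Omega\le2\eta_1\Lambda D+\frac1{a\|\pi\|}\sum_s\eta_s\|\nu_s\|+2\Lambda\sum_{s\in\mathcal X}\eta_sm_s.\tag{11}$$

*Exceptional Iterations.* Let $s\in\mathcal X$ with $s\ge B_0$. For $s-B_0<t\le s$,
$$\eta_tm_t\ge\eta_s(1-\eta_1\mu)^{B_0}m_s\ge\eta_sm_s/2.$$
These windows are disjoint, and at most one element of $\mathcal X$ is smaller than $B_0$. Hence $\sum_{s\in\mathcal X}\eta_sm_s\le\eta_1+2\Omega/B_0$, and (11) yields
$$\frac{a\Omega}2\le4\eta_1\Lambda D+\frac1{a\|\pi\|}\sum_s\eta_s\|\nu_s\|.$$

Finally, $4\eta_1\Lambda D\le a/(8\mu)\le a\Omega/4$. It follows that $\sum_s\eta_s\|\nu_s\|\ge a^2\|\pi\|/(8\mu)$. By (10), the Cauchy–Schwarz inequality and Lemma 1(c),
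$$\mathbb EF(\hat w)\ge\frac{a^4\sigma^2\|\pi\|^2}{128\,\mu K}\ge\frac{a^4}{128\,C_1}\cdot\frac{\sigma R}{\sqrt{M_NK}}.\qquad\square$$

### A.2 Proof of Theorem 2

Let $\Phi=P_1\cdots P_n$ be a product of matrices satisfying Assumption 4. Consider the Markov chain that starts at $x$ and uses $P_t$ at step $t$. Its *reduced path* is obtained by deleting holding steps and successively cancelling backtracks. The non-backtracking paths from $x$ are the vertices of a $\Delta$-regular tree, the universal cover, and the reduced path performs a walk on this tree.

**Lemma 3.** *For $1/(p-1)<z<1$ there is $\rho=\rho(p,z)<1$ with the following property. Let $\omega$ be a non-backtracking path of length $\ell$ from $x$. The reduced path equals $\omega$ at some time with probability at most $z^\ell$. It equals $\omega$ at time $n$ with probability at most $\rho^nz^\ell$.*

*Proof.* Let $D_t$ be the distance to $\omega$ in the tree, so that $D_0=\ell$. Given the past, the chain moves with probability at least $1/2$. Given that it moves, $D_t$ decreases by one with probability at most $1/p$, and otherwise increases by one. Now
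$$\zeta:=\frac1{pz}+\frac{(p-1)z}p=1-\frac{(1-z)((p-1)z-1)}{pz}<1.$$
With $\rho=(1+\zeta)/2$, we get $\mathbb E[z^{D_{t+1}}\mid\text{past}]\le\rho z^{D_t}$. Optional stopping gives the first claim, and Markov's inequality gives the second. $\square$

**Lemma 4.** *Let $q=1/(1-\theta)\in(1,2]$. In either case of Theorem 2, there are $n$ and $C_2$, depending only on the parameters listed there, such that every probability vector $\nu$ satisfies*
$$\|\nu\Phi\|_q\le\tfrac12\|\nu\|_q+C_2N^{-\theta}.$$

*Proof. Case (i).* Here $q=2$. Let $A$ be the adjacency matrix, and let $A_\ell(x,y)$ count the non-backtracking paths of length $\ell$ from $x$ to $y$. We have $A_0=I$, $A_1=A$, $A_2=A^2-\Delta I$, and $A_{\ell+1}=AA_\ell-(\Delta-1)A_{\ell-1}$ for $\ell\ge2$. As formal power series,
$$\sum_\ell A_\ell u^\ell=(1-u^2)\big(I-uA+(\Delta-1)u^2I\big)^{-1}.\tag{12}$$

Let $|t|\le\lambda$, and let $\chi_1,\chi_2$ be the roots of $X^2-tX+\Delta-1$. If $|t|\le2\sqrt{\Delta-1}$, both have modulus $\sqrt{\Delta-1}$. Otherwise, the larger modulus $v>\sqrt{\Delta-1}$ solves $v+(\Delta-1)/v=|t|$. By the hypotheses, both moduli are at most some $\chi\in(1,p-1)$ that depends only on $\lambda$ and $\Delta$.

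Choose $z\in(1/(p-1),1/\chi)$, and put $T=\sum_{\ell\le n}z^\ell A_\ell$. Lemma 3 gives $\Phi\le\rho^nT$. On the eigenspace of $t$, the series (12) equals $(1-u^2)/((1-\chi_1u)(1-\chi_2u))$. Hence $T$ has norm at most $2/(1-\chi z)^2$ on the span of these eigenspaces, for every $n$. Choose $n$ so that $2\rho^n/(1-\chi z)^2\le1/2$.

There are at most two remaining orthonormal eigenvectors, with eigenvalues $\pm\Delta$, and their entries are $\pm N^{-1/2}$. The projection of $\nu$ onto them has norm at most $\sqrt{2/N}$. Since $\nu\ge0$,
$$\|\nu\Phi\|\le\rho^n\|\nu T\|\le\tfrac12\|\nu\|+\sqrt{2/N}\,\sum_{\ell\le n}\Delta^\ell .$$

*Case (ii).* Take $z=(\Delta-1)^{-\theta}$, which lies in $(1/(p-1),1)$ because $0<\theta<\gamma$. Fix $n=n(p,\Delta,\theta)$ such that $2(n+1)^3\rho^{n\theta}\le1/2$.

Put $t=(\Delta+1)^n/(\delta N)$. Write $\nu=\nu'+\nu''$, where $\nu'$ contains the entries larger than $t$. The vector $\nu''\Phi$ has mass at most one and entries at most $(\Delta+1)^nt$. Therefore
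$$\|\nu''\Phi\|_q\le\big((\Delta+1)^nt\big)^\theta=:C_2N^{-\theta}.$$

Let $U$ be the set of vertices within distance $n$ of the support of $\nu'$. Then $|U|\le(\Delta+1)^n/t=\delta N$. By sparsity, every set $E'$ of edges inside $U$ touches at least $n|E'|/(n+1)$ vertices. By Hall's theorem, we can assign $n$ copies of each such edge to its endpoints so that each vertex receives at most $n+1$ copies.

This assignment is a bipartite multigraph between edges and vertices, of maximum degree at most $n+1$. By König's edge-coloring theorem, it splits into $n+1$ matchings. For each matching, orient every matched edge away from its matched endpoint. We obtain $n+1$ partial orientations with out-degrees at most one, and each edge inside $U$ is left unoriented in exactly one of them. Thus every path of length at most $n$ inside $U$ is fully oriented in at least one of them.

Fix one of these orientations, $O$. Once a fully oriented non-backtracking path takes a step against $O$, all later steps are against $O$, because the only outgoing edge leads back. Such a path therefore has a *type* $(i,j)$: it takes $i$ steps along $O$ and then $j$ steps against $O$. Let $\Phi^{O,i,j}(x,y)$ be the probability that, at time $n$, the chain from $x$ is at $y$ with a reduced path of this type. Then
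$$\nu'\Phi\le\sum_{O}\sum_{i+j\le n}\nu'\Phi^{O,i,j}.$$

At most one path of length $i$ from $x$ follows $O$, and the reduced path must pass through it. By Lemma 3, the row sums of $\Phi^{O,i,j}$ are at most $z^i$.

For a path of type $(i,j)$ ending at $y$, the last $j$ steps are determined by $y$. There are therefore at most $2(\Delta-1)^i$ such paths, each of probability at most $\rho^nz^i$. So the column sums are at most $2(\Delta-1)^i\rho^nz^i$. Lemma 7 gives
$$\|\nu'\Phi^{O,i,j}\|_q\le z^{i(1-\theta)}\big(2(\Delta-1)^i\rho^nz^i\big)^\theta\|\nu'\|_q=2^\theta\rho^{n\theta}\|\nu'\|_q .$$
There are at most $(n+1)^3$ triples $(O,i,j)$, so $\|\nu'\Phi\|_q\le\frac12\|\nu\|_q$. $\square$

The next lemma converts bounds on row norms into a convergence rate. It holds for arbitrary row-stochastic matrices.

**Lemma 5.** *Suppose that, for every $m\ge1$, each row of a product of $m$ consecutive matrices $P(k)$ has squared norm at most $1/M+b_m$, where $b_m\ge0$ and $\sum_{m\ge1}b_m\le\Gamma$. Under Assumptions 1 and 2, with $0<\eta\le1/(2L)$, Algorithm 1 satisfies*
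$$\mathbb EF(\hat w_j)-F(w^*)\le\frac{R^2}{2\eta K}+\frac{\eta\sigma^2}2\Big(\frac1M+\frac\Gamma K\Big)+\Gamma\eta^2L\sigma^2 .$$

*Proof.* Translate so that $w^*=0$, and set $P(k)=I$ for $k>K$. Let $J$ be a Markov chain that runs backward in time and is independent of the gradient samples. It has $J_k=j$ for $k\ge K$, and it moves from $J_k$ to $J_{k-1}$ according to $P(k)$. For $0\le k\le K$ and $m\ge0$, define
$$y_m(k)=\sum_i\Phi_{k+m:k+1}(J_{k+m},i)\,w_i(k),\qquad U_m(k)=\mathbb E\|y_m(k)\|^2 .$$
Fix $k<K$. Put $v=y_0(k)=w_{J_k}(k)$ and $\varepsilon_k=\mathbb EF(v)-F(0)$. The vector $y_m(k)$ is the conditional expectation of $v$ given $J_{k+m}$ and the gradient samples. Hence
$$\mathbb E\|y_m(k)-v\|^2=U_0(k)-U_m(k).\tag{13}$$

For $m\ge1$, update (1) gives
$$y_{m-1}(k+1)=y_m(k)-\eta\sum_i\Phi_{k+m:k+1}(J_{k+m},i)\big(\nabla F(w_i(k))+\xi_i(k+1)\big).$$
The noise term is centered given $J$ and the past. Its coefficients form a row of a product of $\min\{m,K-k\}$ of the original matrices. Expanding the square and applying Jensen's inequality to the gradient term yields
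$$U_{m-1}(k+1)\le U_m(k)-2\eta\,\mathbb E\langle y_m(k),\nabla F(v)\rangle+\eta^2\mathbb E\|\nabla F(v)\|^2+\eta^2\sigma^2\Big(\frac1M+b_m+b_{K-k}\Big).$$
Smoothness and convexity give $\langle v,\nabla F(v)\rangle\ge F(v)-F(0)+\|\nabla F(v)\|^2/(2L)$. Young's inequality gives
$$\langle y_m(k)-v,\nabla F(v)\rangle\ge-L\|y_m(k)-v\|^2-\|\nabla F(v)\|^2/(4L).$$
Put $\tau=2\eta L\in(0,1]$. The coefficient of $\mathbb E\|\nabla F(v)\|^2$ becomes $\eta^2-\eta/(2L)\le0$. Using (13), we obtain
$$U_{m-1}(k+1)\le(1-\tau)U_m(k)+\tau U_0(k)-2\eta\varepsilon_k+\eta^2\sigma^2\Big(\frac1M+b_m+b_{K-k}\Big).\tag{14}$$

Define $\Psi(k)=\sum_{m\ge0}\tau(1-\tau)^mU_m(k)$, which is finite because $U_m(k)\le U_0(k)$. Multiplying (14) by $\tau(1-\tau)^{m-1}$ and summing over $m\ge1$ gives
$$\Psi(k+1)\le\Psi(k)-2\eta\varepsilon_k+\eta^2\sigma^2\Big(\frac1M+\tau\Gamma+b_{K-k}\Big).$$
Sum over $k<K$, and use $\Psi(0)\le R^2$ and $\Psi(K)\ge0$. This bounds $\frac1K\sum_{k<K}\varepsilon_k$ by the expression in the lemma. Finally,
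$$\hat w_j=\frac1K\sum_{k<K}\sum_i\Phi_{K:k+1}(j,i)\,w_i(k),$$
so convexity gives $\mathbb EF(\hat w_j)-F(0)\le\frac1K\sum_{k<K}\varepsilon_k$. $\square$

*Proof of Theorem 2.* Consider a row of a product of $m$ consecutive matrices. After the first $m-n\lfloor m/n\rfloor$ factors it is a probability vector, so its $\ell_q$ norm is at most one. Apply Lemma 4 to each remaining block of $n$ factors. Since $q\le2$, the $\ell_2$ norm of the row is at most $2^{-\lfloor m/n\rfloor}+2C_2N^{-\theta}$.

Lemma 5 therefore applies with $1/M=8C_2^2N^{-2\theta}$, $b_m=2\cdot4^{-\lfloor m/n\rfloor}$ and $\Gamma=3n$. Since $K\ge N\ge N^{2\theta}$, this gives (5). $\square$

### A.3 Proof of Corollaries

**Proof of Corollary 1.** In the first term of (5), bound $1/\eta$ by the sum of the reciprocals of its three candidate values. In the second and third terms, bound $\eta$ by its second and third candidate values, respectively. $\square$

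**Proof of Corollary 2.** Theorem 1 gives $M^*(N)\le CM_N$, which proves all the upper bounds.

For the lower bounds, use Algorithm 1 with rule (3) and $p_j(k)\equiv p$. Suppose that $p\ge3$, and fix $\theta\in(0,\gamma)$ with $\theta\le1/2$. By Lemma 8, connected $\Delta$-regular graphs satisfying Theorem 2(ii) exist for all large even $N$, with $\delta$ independent of $N$. Letting $K\to\infty$ in Corollary 1 gives $M^*(N)\ge c_\theta N^{2\theta}$, where $c_\theta>0$ is independent of $N$. If $\gamma>1/2$, take $\theta=1/2$. Otherwise, take $\theta$ arbitrarily close to $\gamma$.

If $p=2$, then $\gamma=0$. Lemma 5 with $M=1$, $\Gamma=0$ and $\eta=R/(\sigma\sqrt K)$ gives $M^*(N)\ge1$. $\square$

### A.4 Auxiliary Lemmas

The following results are standard, and we quote them without proof.

**Lemma 6** (Commute time identity, [18, Chapter 10]). *For the random walk on a finite connected graph with conductances $\kappa$, the expected hitting times from $x$ to $y$ and from $y$ to $x$ add up to $R_{\rm eff}(x,y)\sum_v\kappa(v)$. If $xy$ is an edge, the effective resistance satisfies $R_{\rm eff}(x,y)\le1/\kappa(xy)$.*

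**Lemma 7** (Schur test). *Let a nonnegative matrix $T$ have row sums at most $s_1$ and column sums at most $s_2$. For $0<\theta<1$ and $q=1/(1-\theta)$, every row vector $\nu$ satisfies $\|\nu T\|_q\le s_1^{1-\theta}s_2^\theta\|\nu\|_q$.*

**Lemma 8** ([19, Theorem 4.16] and [20]). *Fix $\Delta\ge3$ and $n\ge1$. There is $\delta>0$ such that, with probability tending to one, a uniformly random $\Delta$-regular graph on $N$ vertices is connected and every set $U$ of at most $\delta N$ vertices has at least $(\Delta-2-2/n)|U|$ outgoing edges. In particular, the graph is $(\delta,n)$-sparse.*
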